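# Optimal Dimension and Task Complexity for Linear Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many dimensions and how many training tasks are needed to learn a linear representation that is $\varepsilon$-optimal on unseen tasks, in the model of Bullins, Hazan, Kalai and Livni (2019). With regularization parameter $\lambda$, their best stated bound on both quantities is $O((\lambda\varepsilon)^{-2}\log d)$. We give an efficient algorithm whose output has dimension $O((\lambda\varepsilon)^{-2/3})$ for every convex Lipschitz loss. For the usual classification losses it needs only $O(1/(\lambda\varepsilon^2))$ tasks. Both bounds are optimal in the worst case. We also find the optimal dimension for the hinge loss and for the logistic loss individually, and show that the same algorithm attains it.

**Keywords:** Multi-task learning, representation learning, dimensionality reduction, online learning, lower bounds.

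## 1. Introduction

A representation shared by many tasks should be accurate on tasks that have not yet appeared, and it should be small. Bullins et al. (2019) gave a model in which both properties can be proved without generative assumptions. Tasks are drawn from an unknown distribution, and a linear map is scored by the regularized loss of the best linear predictor built on it. Their algorithms compete with every map of unit Frobenius norm. Their bound on the dimension of the output, however, is the number of training tasks.

How small can the representation be, if it must compete with maps of arbitrary rank? And does a small representation take more tasks to learn?

We answer both questions. For Lipschitz losses the optimal dimension is $\Theta((\lambda\varepsilon)^{-2/3})$, which is sublinear in both $1/\varepsilon$ and $1/\lambda$. For the hinge loss the exponent of $1/\varepsilon$ passes through the values $1$, $2/3$ and $2/5$ as $\varepsilon$ decreases. For the logistic loss it passes through $1/2$ and $1/3$. These dimensions are reached with a number of tasks that, for the hinge loss and for the class of Lipschitz losses, is necessary even when the dimension is unrestricted.

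Our algorithm learns a representation online, keeps its leading directions, and replaces the others by random combinations of them. The upper and lower bounds on the dimension both come from one identity, which compares two representations through the curvature of the loss.

### 1.1. Related Work

The convex formulation of multi-task feature learning goes back to Argyriou et al. (2008), and dimension-free guarantees for future tasks to Maurer (2009). The closest work is that of Bullins et al. (2019), who use $O((\lambda\varepsilon)^{-4})$ tasks with online Frank-Wolfe and $O((\lambda\varepsilon)^{-2}\log d)$ with matrix multiplicative weights. For the square loss, Denevi et al. (2018) obtain the rate $1/(\lambda\sqrt T)$ from $T$ tasks by projected gradient steps. Denevi et al. (2019, 2021) treat Lipschitz losses. These Euclidean analyses remove the factor $\log d$ but leave $(\lambda\varepsilon)^{-2}$ tasks in the worst case. A different line of work assumes that the tasks share a subspace of given dimension and estimates it (Tripuraneni et al., 2021; Cai et al., 2026). No such subspace need exist here.

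A learned map can also be compressed by standard means. A random projection gives dimension $O(1/(\lambda\varepsilon^2))$ for the usual classification losses, by the argument relating dimension to margin (see Kamath et al., 2020). Discarding small eigenvalues gives $O(1/(\lambda\varepsilon))$, by Lemma 4(ii) below. Our bounds are polynomially smaller than both. For a single task, the rank needed to approximate a kernel was studied by Bach (2013) and Cesa-Bianchi et al. (2015).

Two of our tools are borrowed. Keeping the leading directions and sketching the remainder is the idea behind the embeddings of Błasiok and Tsourakakis (2016) and the trace estimator of Meyer et al. (2021). The shifted log-determinant regularizer was used in online learning by Christiano (2014) and Moridomi et al. (2018). Our contribution is their analysis for the present objective, together with the matching lower bounds.

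## 2. Problem Setup

A *task* $Z$ is a finite list of examples $(x_i,y_i)_{i=1}^m$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. The length $m$ may vary. Tasks are drawn i.i.d. from a distribution $\mathcal D$. The loss $\ell(a,y)$ is convex and 1-Lipschitz in $a$, and we write $L_Z(w)=\frac1m\sum_i\ell(w^\top x_i,y_i)$.

The representations of dimension $r\ge1$ form the class
$$\mathcal F_r=\{M\in\mathbb R^{d\times r}:\|M\|_F\le1\}.$$
The loss and the excess loss of a representation are
$$\mathcal L_\lambda(M;\mathcal D)=\mathbb E_{Z\sim\mathcal D}\Big[\min_w\ \tfrac\lambda2\|w\|^2+L_Z(Mw)\Big],\qquad \mathcal E(M)=\mathcal L_\lambda(M;\mathcal D)-\min_{M'\in\mathcal F_d}\mathcal L_\lambda(M';\mathcal D).$$
The loss depends on $M$ only through $MM^\top$ and does not increase when $M$ is scaled up (Section 3.1). So the benchmark equals that of Bullins et al. (2019), and any output may be normalized to $\|M\|_F=1$.

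We say that $\ell$ has *depth at most* $b\in(0,\infty]$ if $\ell(0,y)-\inf_a\ell(a,y)\le b$ for both labels. Taking $b=\infty$ imposes no condition. The hinge loss $(1-ya)_+$ and the logistic loss $\log(1+e^{-ya})$ have depth at most 1. Throughout,
$$k=1/\lambda,\qquad \beta=\min\{b,k\}.$$

### 2.1. Main Results

We consider three cases, each with its own critical dimension $r_\star$. In cases (b) and (c) we take $b=1$ and $\lambda\le1$, so that $\beta=1$.

| Case | Loss | $r_\star$ |
|---|---|---|
| (a) | any loss of depth at most $b$ | $\min\{\sqrt{b/\lambda}\,/\varepsilon,\ (\lambda\varepsilon)^{-2/3}\}$ |
| (b) | hinge | $\min\{\lambda^{-1/2}\varepsilon^{-1},\ (\lambda\varepsilon)^{-2/3},\ (\lambda^3\varepsilon)^{-2/5}\}$ |
| (c) | depth at most 1 and 1-Lipschitz derivative, e.g. logistic | $\min\{(\lambda\varepsilon)^{-1/2},\ (\lambda^2\varepsilon)^{-1/3}\}$ |

**Theorem 1** *Let $0<\varepsilon\le\beta$ and $0<\delta<1/2$. In each of the three cases, for every $d$ and $\mathcal D$, Algorithm 2 draws*
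$$O\left(\frac{\beta}{\lambda\varepsilon^2}+\frac{\beta^2\log(1/\delta)}{\varepsilon^2}\right)$$
*tasks and returns $M\in\mathcal F_r$ with $r=O(r_\star)$, such that $\mathcal E(M)\le\varepsilon$ with probability at least $1-\delta$.*

All hidden constants are absolute. In particular, the dimension depends on neither $d$ nor $\delta$. The next theorem gives the matching lower bounds.

**Theorem 2** *There is an absolute constant $c>0$ such that the following hold whenever $0<\varepsilon\le c\beta$.*

1. *In each of the three cases, with $\lambda\le1/16$ in case (b), there are a loss, an ambient dimension $d$ and a distribution $\mathcal D$ for which every $M\in\mathcal F_r$ with $\mathcal E(M)\le\varepsilon$ has $r\ge c\,r_\star$. The loss is a hinge loss with rescaled margin in case (a), the hinge loss in case (b), and the logistic loss in case (c).*
2. *Let $\ell(a,y)=(\beta-ya)_+$, $\delta\le1/18$ and $d=2\lceil k/\beta\rceil$. Suppose a learner returns, for every $\mathcal D$, some $M\in\bigcup_r\mathcal F_r$ with $\mathcal E(M)\le\varepsilon$ with probability at least $1-\delta$. Then its number of tasks is at least $c\,(\beta/\lambda+\beta^2\log(1/\delta))/\varepsilon^2$.*

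Part 1 applies even to a learner that knows $\mathcal D$ and has unlimited computation.

Two points matter when comparing with Theorem 2 of Bullins et al. (2019). Its iterates are normalized matrix exponentials, which have full rank, so its rank claim requires a further truncation. Its confidence term $\log(1/\delta)/\varepsilon^2$ comes from an online-to-batch bound for bounded losses, which corresponds to $\beta=O(1)$. Part 2 shows that the factor $\beta^2$ is needed in general.

## 3. Algorithm and Proofs

We first pass to a convex problem and derive the identity on which the proofs rest. We then give the algorithm with its regret and compression guarantees, and prove the two theorems.

### 3.1. Convexification

Substituting $N=M/\sqrt\lambda$ and $u=\sqrt\lambda\,w$ turns the loss on a task into
$$\min_u\ \tfrac12\|u\|^2+L_Z(Nu).\tag{1}$$
The matrix $A=NN^\top$ ranges over $\mathcal K=\{A\succeq0:\operatorname{tr}A\le k\}$. For any $A\succeq0$, call $g$ a *dual vector* of $Z$ at $A$ if $g\in\partial L_Z(-Ag)$. Given such a vector, put
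$$w=-Ag,\qquad D_Z(v)=L_Z(v)-L_Z(w)-g^\top(v-w)\ge0.$$

**Lemma 3** *A dual vector exists at every $A\succeq0$. The value of (1) depends only on $A=NN^\top$. Denoting it by $f_Z(A)$, we have, for every dual vector $g$ at $A$ and every $A'\succeq0$,*
$$\inf_{v\in\operatorname{range}(A')}D_Z(v)\ \le\ f_Z(A')-f_Z(A)+\tfrac12g^\top(A'-A)g\ \le\ D_Z(-A'g).\tag{2}$$

**Proof** Take any $N$ with $NN^\top=A$. The minimizer of (1) satisfies $u=-N^\top g$ for some $g\in\partial L_Z(Nu)$, and this $g$ is a dual vector.

Now let $g$ be any dual vector at $A$, and put $\varphi=\frac12g^\top Ag+L_Z(w)$. For any $N'$ with $N'N'^\top=A'$ and any $u$, completing the square gives
$$\tfrac12\|u\|^2+L_Z(N'u)=\varphi-\tfrac12g^\top(A'-A)g+\tfrac12\|u+N'^\top g\|^2+D_Z(N'u).$$
When $A'=A$, the last two terms are nonnegative and vanish at $u=-N'^\top g$. Hence (1) equals $\varphi$ for every factorization of $A$. For general $A'$, dropping the square gives the first inequality in (2), and choosing $u=-N'^\top g$ gives the second. ∎

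The proof also shows that $g^\top Ag$ is the squared norm of the unique minimizer of (1). It therefore does not depend on the choice of $g$.

**Lemma 4** *Let $g$ be a dual vector of $Z$ at $A\succeq0$.*

- *(i) $f_Z$ is convex, $-\frac12gg^\top$ is a subgradient at $A$, and $\|g\|\le1$.*
- *(ii) If $A'\succeq0$ and $A'\succeq A-tI$ with $t\ge0$, then $f_Z(A')\le f_Z(A)+t/2$.*
- *(iii) For $\theta\ge0$, $f_Z((1+\theta)A)\le f_Z(A)-\frac{\theta}{2(1+\theta)}g^\top Ag$.*
- *(iv) If $A\in\mathcal K$, then $g^\top Ag\le\beta$ and $0\le f_Z(0)-f_Z(A)\le\beta$.*

**Proof** Part (i) follows from (2), since $D_Z\ge0$ and $L_Z$ is 1-Lipschitz. For (ii), a dual vector $g'$ at $A'$ gives $f_Z(A')-f_Z(A)\le\frac12g'^\top(A-A')g'\le t/2$. For (iii), multiply $N$ by $\sqrt{1+\theta}$ in (1) and divide the minimizer by the same factor.

For (iv), the subgradient inequality gives $g^\top Ag=g^\top(0-w)\le L_Z(0)-L_Z(w)\le b$. Also $g^\top Ag\le k$, because $A\preceq kI$. Finally, $f_Z(0)-f_Z(A)\le L_Z(0)-\inf L_Z\le b$, and this difference lies in $[0,k/2]$ by (ii). ∎

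We write $F(A)=\mathbb E_Zf_Z(A)$ and $F^*=\min_{\mathcal K}F$, so that $\mathcal E(M)=F(MM^\top/\lambda)-F^*$.

### 3.2. Algorithm

The first stage follows the regularized leader, with regularizer
$$R(A)=\operatorname{tr}(A)/\beta-\log\det(I+A/\beta).$$
We have $R(0)=0$ and $0\le R\le k/\beta$ on $\mathcal K$.

> **Algorithm 1** (Online stage)
>
> **Input:** number of rounds $T$. Set $\eta=\sqrt{k/(4\beta^3T)}$ and $S_1=0$.
>
> For $t=1,\dots,T$:
> 1. Play the maximizer $A_t$ over $\mathcal K$ of $\Phi_t(A)=\eta\operatorname{tr}(S_tA)-R(A)$.
> 2. Receive $Z_t$ and compute a dual vector $g_t$ of $Z_t$ at $A_t$.
> 3. Set $S_{t+1}=S_t+g_tg_t^\top$.
>
> **Return** $\bar A=\frac1T\sum_tA_t$.

Step 1 is explicit. If $S_t$ has eigenvalues $\mu_i$, the optimality conditions show that $A_t$ has the same eigenvectors, with eigenvalues $\big((\nu-\eta\mu_i)^{-1}-\beta\big)_+$. Here $\nu$ is the least number with $\nu\ge1/\beta$ and $\nu>\eta\max_i\mu_i$ for which these sum to at most $k$. A round therefore costs one eigendecomposition, one scalar search and one single-task convex problem. We treat these operations as exact.

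The second stage compresses. Let $A=\sum_ia_iv_iv_i^\top$ be an eigendecomposition with $a_1\ge a_2\ge\cdots$, where terms with $i>d$ are zero. An *$s$-sketch* of $A$ is the random $d\times2s$ matrix $\hat N$ with columns
$$\sqrt{a_l}\,v_l\qquad\text{and}\qquad\frac1{\sqrt s}\sum_{i>s}\xi_{li}\sqrt{a_i}\,v_i\qquad(l=1,\dots,s),$$
where the $\xi_{li}$ are independent uniform signs. The matrix $\hat A=\hat N\hat N^\top$ satisfies $\mathbb E\hat A=A$, and $\operatorname{tr}\hat A=\operatorname{tr}A$ for every outcome.

> **Algorithm 2** (Learn, sketch and select)
>
> **Input:** integers $T,s,J$.
> 1. Run Algorithm 1 on $T$ tasks to obtain $\bar A$.
> 2. Draw $J$ independent $s$-sketches of $\bar A$.
> 3. Among them, select the $\hat N$ with the least average value of (1) on $T$ fresh tasks.
>
> **Return** $M=\sqrt\lambda\,\hat N\in\mathcal F_{2s}$.

To state the guarantees, define
$$\Gamma(s)=\begin{cases}\min\{\sqrt{bk}/s,\ k/s^{3/2}\}&\text{in case (a)},\\ \min\{\sqrt k/s,\ k/s^{3/2},\ k^3/s^{5/2}\}&\text{in case (b)},\\ \min\{k/s^2,\ k^2/s^3\}&\text{in case (c)}.\end{cases}$$
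In every case,
$$\Gamma(r_\star)=\varepsilon,\qquad t^{-3}\,\Gamma(s)\le\Gamma(ts)\le t^{-1}\,\Gamma(s)\quad\text{for }t\ge1.\tag{3}$$

**Theorem 5** *If $T\ge4k/\beta$, then for every sequence of tasks and every $A\in\mathcal K$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\big(f_{Z_t}(A_t)-f_{Z_t}(A)\big)\le2\sqrt{\beta kT}.$$

**Theorem 6** *For every $A\in\mathcal K$ and every integer $s\ge1$, an $s$-sketch of $A$ satisfies*
$$\mathbb E F(\hat A)-F^*\le24\,\big(F(A)-F^*+\Gamma(s)\big).$$

**Proof of Theorem 5** Fix $t$ and $A\in\mathcal K$. Put
$$P=\beta I+A_t,\qquad Y=P^{-1/2}(\beta I+A)P^{-1/2},\qquad z=P^{1/2}g_t,\qquad q=\eta\|z\|^2.$$
Lemma 4 gives $\|z\|^2=\beta\|g_t\|^2+g_t^\top A_tg_t\le2\beta$, so $q\le2\beta\eta\le1/2$.

The Bregman divergence of $R$ between $A$ and $A_t$ is $\operatorname{tr}Y-\log\det Y-d$. First-order optimality of $A_t$ therefore gives
$$\Phi_t(A)\le\Phi_t(A_t)-(\operatorname{tr}Y-\log\det Y-d).$$
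Moreover, $\eta g_t^\top(A-A_t)g_t=\eta z^\top Yz-q$. With $W=I-\eta zz^\top\succ0$, we obtain
$$\begin{aligned}\Phi_{t+1}(A)-\Phi_t(A_t)-\eta g_t^\top A_tg_t&\le-q+d+\log\det Y-\operatorname{tr}(WY)\\&\le-q-\log\det W\\&=-q-\log(1-q)\ \le\ q^2.\end{aligned}$$
The second line uses $\log\det(WY)\le\operatorname{tr}(WY)-d$, which holds because $WY$ has positive eigenvalues.

Take $A=A_{t+1}$ and sum over $t$. Since $\Phi_1(A_1)=0$ and $A_{T+1}$ maximizes $\Phi_{T+1}$, every $A\in\mathcal K$ satisfies
$$\sum_tg_t^\top(A-A_t)g_t\le\frac{k}{\beta\eta}+4\beta^2\eta T=4\sqrt{\beta kT}.$$
By Lemma 4(i), the regret is at most half of the left side. ∎

The hinge case of Theorem 6 needs one more fact. If a nearly optimal matrix has many non-negligible eigenvalues, then the predictors built on it are short on average.

**Lemma 7** *Let $A\in\mathcal K$, $\tau=a_{s+1}$, $\Delta=F(A)-F^*$ and $Q=\mathbb E_Z[g^\top Ag]$, where $g$ is a dual vector of $Z$ at $A$. Then $\tau Q\le\frac{4k}{s}(\Delta+\tau)$.*

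**Proof** Put $\theta=s\tau/k\le1$ and $A'=(1+\theta)\sum_i(a_i-\tau)_+v_iv_i^\top$. Then $\operatorname{tr}A'\le(1+\theta)(k-s\tau)\le k$, so $A'\in\mathcal K$. Also $A'\succeq(1+\theta)A-2\tau I$. By Lemma 4(ii) and (iii),
$$F^*\le F(A')\le F((1+\theta)A)+\tau\le F(A)-\theta Q/4+\tau.$$
Rearranging proves the claim. ∎

**Proof of Theorem 6** Keep the notation of Lemma 7, and note that $\tau\le k/s$. Fix a task with dual vector $g$ at $A$, and let $w=-Ag$. Apply the upper bound in (2) with $A'=\hat A$ and average over the signs. The terms linear in $\hat A-A$ vanish, leaving
$$\mathbb Ef_Z(\hat A)-f_Z(A)\le\frac1m\sum_{(x,y)\in Z}\mathbb E\big[\ell(w^\top x+\zeta_x,y)-\ell(w^\top x,y)\big],\tag{4}$$
where $\zeta_x=x^\top(A-\hat A)g$ has mean zero.

Write $x^{(i)}=v_i^\top x$ and $g^{(i)}=v_i^\top g$. Then
$$\zeta_x=-\frac1s\sum_{l=1}^s\ \sum_{s<i<j}\xi_{li}\xi_{lj}\sqrt{a_ia_j}\,\big(x^{(i)}g^{(j)}+x^{(j)}g^{(i)}\big).$$
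The products $\xi_{li}\xi_{lj}$ are orthonormal. Using $\|x\|,\|g\|\le1$ and $g^\top Ag\le b$, we get
$$\mathbb E\zeta_x^2\le\frac2s\Big(\sum_{i>s}a_i(x^{(i)})^2\Big)\Big(\sum_{j>s}a_j(g^{(j)})^2\Big)\le\frac{2\tau\min\{\tau,b\}}s.\tag{5}$$

*Case (a).* Each summand in (4) is at most $\mathbb E|\zeta_x|$, which by (5) is at most $\sqrt2\,\Gamma(s)$.

*Case (c).* By smoothness and $\mathbb E\zeta_x=0$, each summand is at most $\frac12\mathbb E\zeta_x^2\le\Gamma(s)$.

*Case (b).* For $s\le k^2$, the function $\Gamma$ agrees with that of case (a). So let $s>k^2$, where $\Gamma(s)=k^3/s^{5/2}$.

Call a task *short* if $k\,g^\top Ag\le1/4$. A short task has $\|w\|^2=g^\top A^2g\le1/4$, so its predictions stay at distance at least $1/2$ from the kink of the loss. For $|a|\le1/2$, the hinge loss satisfies
$$\ell(a+\zeta,y)-\ell(a,y)\le-y\zeta+(|\zeta|-\tfrac12)_+\le-y\zeta+\zeta^2/2.$$
Thus (4) is at most $\tau^2/s$ on short tasks.

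On the remaining tasks, (4) is at most $\tau\sqrt{2/s}$. By Markov's inequality they have probability at most $4kQ$. Lemma 7 now yields
$$\mathbb EF(\hat A)-F(A)\le\frac{\tau^2}s+4k\sqrt{\frac2s}\;\tau Q\le\frac{k^2}{s^3}+\frac{16\sqrt2\,k^2}{s^{3/2}}\Big(\Delta+\frac ks\Big)\le23\Delta+24\,\Gamma(s),$$
where the last step uses $s>k^2\ge1$.

In each case, adding $\Delta$ to the bound on $\mathbb EF(\hat A)-F(A)$ gives the theorem. ∎

### 3.3. Proof of Theorem 1

For a sufficiently large absolute constant $C$, choose
$$T=\Big\lceil C\,\frac{\beta k+\beta^2\log(1/\delta)}{\varepsilon^2}\Big\rceil,\qquad s=\lceil200\,r_\star\rceil,\qquad J=\lceil\log_2(3/\delta)\rceil.$$
Since $\varepsilon\le\beta$, we have $T\ge4k/\beta$ and $r_\star\ge1$. The output therefore has dimension $2s=O(r_\star)$, and (3) gives $\Gamma(s)\le\varepsilon/200$.

We use the Azuma–Hoeffding inequality in the following form. A sum of $T$ martingale differences, each conditionally confined to an interval of length $h$, exceeds $h\sqrt{T\log(1/\delta')/2}$ with probability at most $\delta'$.

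*Learning.* This is the usual online-to-batch argument. Let $A^*$ minimize $F$ on $\mathcal K$. The variables
$$F(A_t)-F(A^*)-f_{Z_t}(A_t)+f_{Z_t}(A^*)$$
are martingale differences, and by Lemma 4(iv) we may take $h=2\beta$. By convexity and Theorem 5, with probability at least $1-\delta/3$,
$$F(\bar A)-F^*\le2\sqrt{\frac{\beta k}T}+\beta\sqrt{\frac{2\log(3/\delta)}T}\le\frac\varepsilon{200}.$$

*Sketching.* Fix such an $\bar A$. Each $\hat A$ lies in $\mathcal K$, so its excess loss is nonnegative. By Theorem 6 the excess has mean at most $\varepsilon/4$, so it is at most $\varepsilon/2$ with probability at least $1/2$. Hence one of the $J$ sketches has excess at most $\varepsilon/2$, except with probability $2^{-J}\le\delta/3$.

*Selection.* Subtracting $f_Z(0)$ from every candidate's loss does not change the selection, and it places the values in $[-\beta,0]$. With probability at least $1-\delta/3$, all $J$ shifted averages are within $\beta\sqrt{\log(6J/\delta)/(2T)}\le\varepsilon/4$ of their means. The selected sketch then has excess at most $\varepsilon$. A union bound over the three steps completes the proof. ∎

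### 3.4. Proof of Theorem 2

We begin with a lower bound on the excess loss at a given dimension.

**Theorem 8** *There is an absolute constant $c_1>0$ with the following property. In each case of Theorem 2(1) and for every integer $r\ge1$, there is an instance, with a loss as described there, on which every $A\in\mathcal K$ of rank at most $r$ has*
$$F(A)-F^*\ge c_1\min\{\beta,\Gamma(r)\}.$$

**Proof** We use three observations.

First, suppose that $A^\circ\succeq0$ has trace $k$, and that the tasks have dual vectors at $A^\circ$ for which $\mathbb E[gg^\top]$ is a multiple of the identity. Then $\mathbb E[g^\top(A-A^\circ)g]\le0$ for every $A\in\mathcal K$. The lower bound in (2), with $D_Z$ taken at $A^\circ$, gives
$$F(A)-F^*\ge F(A)-F(A^\circ)\ge\mathbb E_Z\inf_{v\in\operatorname{range}(A)}D_Z(v).\tag{6}$$

Second, if $V\subseteq\mathbb R^n$ is a subspace of dimension at most $n/2$, then
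$$\frac1n\sum_j\operatorname{dist}(e_j,V)\ge\frac1n\sum_j\operatorname{dist}(e_j,V)^2=1-\frac{\dim V}n\ge\frac12.\tag{7}$$

Third, let $X$ be an affine function of a uniform $\xi\in\{-1,1\}^n$. Expanding shows $\mathbb EX^4\le3(\mathbb EX^2)^2$, so the Paley–Zygmund inequality gives
$$\Pr\big[X^2\ge\tfrac12\mathbb EX^2\big]\ge\tfrac1{12}.\tag{8}$$

In cases (b) and (c), set
$$n=2\max\{r,\lceil\sqrt k\rceil\},\qquad\gamma=\tfrac14\min\{1,\sqrt{n/k}\}.$$
In both cases $\Gamma(\sqrt k)=1$ and $n\le4\max\{r,\sqrt k\}$, so (3) gives $\Gamma(n)\ge\min\{1,\Gamma(r)\}/64$. It therefore suffices to prove an excess of $\Omega(\Gamma(n))$. All labels below are $+1$.

**Case (c).** Work in $\mathbb R^n$, with $A^\circ=(k/n)I$. Draw $j$ uniformly from $\{1,\dots,n\}$. Task $j$ consists of the examples
$$x_\xi=\gamma e_j+\frac1{4\sqrt n}\sum_{i\ne j}\xi_ie_i,\qquad\xi\in\{-1,1\}^n,$$
which lie in the unit ball.

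Let $\mu\ge0$ solve $\mu(1+e^\mu)=k\gamma^2/n$. The right side is at most $1/16$, so $\mu\le1/32$. Put $g=-\gamma e_j/(1+e^\mu)$. Then $w=-A^\circ g=\rho e_j$, where $\rho=k\gamma/(n(1+e^\mu))$ satisfies
$$\tfrac1{12}\min\{k/n,\sqrt{k/n}\}\le\rho\le\sqrt n.$$
Every example has $w^\top x_\xi=\mu$, so $\nabla L_Z(w)=g$. Thus $g$ is a dual vector, and $\mathbb E[gg^\top]$ is a multiple of the identity.

The logistic loss has second derivative at least $1/6$ on $[\mu-1,\mu+1]$. By this and convexity, its value at $\mu+t$ exceeds its tangent at $\mu$ by at least $\min\{t^2,1\}/12$. Since $n^2\ge k$, we have $\gamma^2\ge1/(16n)$, and hence
$$\mathbb E_\xi\big[((v-w)^\top x_\xi)^2\big]\ge\frac{\|v-w\|^2}{16n}.$$
By (8), every $v\in V=\operatorname{range}(A)$ satisfies
$$D_Z(v)\ge\frac1{144}\min\Big\{\frac{\|v-w\|^2}{32n},1\Big\}\ge\frac{\rho^2\operatorname{dist}(e_j,V)^2}{4608\,n}.$$
By (6) and (7), the excess is $\Omega(\rho^2/n)=\Omega(\Gamma(n))$.

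**Case (b).** Here $k\ge16$. All the curvature of the hinge loss is at its kink, and we use an extra coordinate to place examples there. Work in $\mathbb R\times\mathbb R^n$, with $A^\circ=\frac k2\operatorname{diag}(1,\frac1n,\dots,\frac1n)$. Set
$$\gamma_0=\max\Big\{\frac\gamma{\sqrt n},\frac4k\Big\},\qquad p=\frac{\gamma^2}{n\gamma_0^2}\le1,\qquad\rho_0=\frac{k\gamma_0}2,\qquad\rho=\frac{k\gamma}{2n}.$$
From $k\ge16$ and $n^2\ge k$ we get
$$\gamma,\gamma_0\le\tfrac14,\qquad\rho_0\ge2,\qquad\rho\le\tfrac{\sqrt n}8,\qquad\rho\gamma\le\tfrac1{32},\qquad\rho_0\gamma_0\le\tfrac12.\tag{9}$$

Draw $j\in\{1,\dots,n\}$ and $\sigma\in\{-1,1\}$ uniformly and independently. The task is then of one of two kinds.

- With probability $1-p$, it is the single example $(0,\gamma e_j)$. The vector $g=-(0,\gamma e_j)$ is dual at $A^\circ$, because the resulting prediction is $\rho\gamma<1$.
- With probability $p$, it is a *hard* task. Put $g=-(\sigma\gamma_0,\gamma e_j)$ and $\bar x=(\sigma/\rho_0,0)$. The task consists of $2^n$ copies of $x'=-2g-\bar x/2$, together with the $2^n$ examples
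$$x_\xi=\Big(\frac\sigma{\rho_0}\Big(1-\frac{\rho\,\xi_j}{2\sqrt n}\Big),\ \frac\xi{2\sqrt n}\Big),\qquad\xi\in\{-1,1\}^n,$$
whose mean is $\bar x$.

By (9), $\|x'\|\le\frac{\sqrt2}2+\frac14<1$ and $\|x_\xi\|^2\le(\frac{17}{32})^2+\frac14<1$.

On a hard task, $w=-A^\circ g=(\sigma\rho_0,\rho e_j)$. Hence $w^\top x_\xi=1$ for every $\xi$, and $w^\top x'=2(\rho_0\gamma_0+\rho\gamma)-\frac12<1$. Choose the slope $-\frac12$ at each $x_\xi$ and the slope $-1$ at $x'$. The resulting subgradient of $L_Z$ is $-\frac14\bar x-\frac12x'=g$, so $g$ is a dual vector. Averaging over $\sigma$ removes the cross terms of $gg^\top$, and $p\gamma_0^2=\gamma^2/n$. Therefore $\mathbb E[gg^\top]=(\gamma^2/n)I$, and (6) applies.

Since $(1-a)_++\frac12(a-1)=\frac12|a-1|$, a hard task has
$$D_Z(v)\ge\tfrac14\,\mathbb E_\xi|v^\top x_\xi-1|.$$
Write $v=(v_0,v')$ and $t=\sigma v_0/\rho_0$. Then $v^\top x_\xi-1=(t-1)+(v'-t\rho e_j)^\top\xi/(2\sqrt n)$. Using $\rho^2\le4n$, its second moment is
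$$(t-1)^2+\frac{\|v'-t\rho e_j\|^2}{4n}\ge\frac{\rho^2(t-1)^2+\|v'-t\rho e_j\|^2}{4n}\ge\frac{\|v'-\rho e_j\|^2}{8n}.$$
So (8) gives $D_Z(v)\ge\|v'-\rho e_j\|/(192\sqrt n)$.

As $v$ ranges over $\operatorname{range}(A)$, the vector $v'$ stays in a fixed subspace of dimension at most $n/2$. By (6) and (7), the excess is at least $p\rho/(384\sqrt n)$. Finally,
$$\frac\rho{\sqrt n}=\frac18\min\Big\{\frac{\sqrt k}n,\frac k{n^{3/2}}\Big\},\qquad p=\min\Big\{1,\frac{\gamma^2k^2}{16n}\Big\}\ge\frac1{256}\min\Big\{1,\frac{k^2}n\Big\}.$$
Considering $n\le k^2$ and $n>k^2$ separately, their product is at least $\Gamma(n)/2048$.

**Case (a).** Let $f_Z^{(h)}$ be the task loss for $(h-ya)_+$, a loss of depth $h$. Multiplying both $N$ and $u$ by $\sqrt h$ in (1) shows that
$$f_Z^{(h)}(hA)=h\,f_Z^{(1)}(A).\tag{10}$$
Take $h=\min\{b,k/(16r)\}$ and apply case (b) with trace bound $k'=k/h\ge16r$. For this trace bound, the function of case (b) equals $\sqrt{k'}/r$ at $r$. By (10), the excess is $\Omega(\min\{h,\sqrt{hk}/r\})$. If $h=b$, this minimum is at least $\min\{\beta,\Gamma(r)\}$. Otherwise it is at least $k/(16r^{3/2})\ge\Gamma(r)/16$. ∎

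**Part 1 of Theorem 2.** Take $c<\min\{c_1,1\}$. If $c\,r_\star\le1$ there is nothing to prove. Otherwise let $r$ be the largest integer below $c\,r_\star$. By (3) and the hypothesis on $\varepsilon$, we have $\min\{\beta,\Gamma(r)\}\ge\varepsilon/c$. On the instance of Theorem 8, every representation of dimension at most $r$ has excess at least $c_1\varepsilon/c>\varepsilon$.

**Part 2 of Theorem 2.** We use Assouad's method. By (10), we may replace $(\beta,k,\varepsilon)$ with $(1,k/\beta,\varepsilon/\beta)$, which leaves the claimed bound unchanged. So assume that the loss is the hinge loss and $k\ge1$. Put $n=\lceil k\rceil\le2k$ and $\alpha=16\varepsilon$, with $c$ small enough that $\alpha\le1/2$.

Index the coordinates of $\mathbb R^{2n}$ by pairs $(i,\sigma)\in\{1,\dots,n\}\times\{-1,1\}$. For $\omega\in\{-1,1\}^n$, let $\mathcal D_\omega$ produce the one-example task $(e_{i,\sigma},+1)$ with probability $(1+\alpha\sigma\omega_i)/(2n)$. The loss on this task is $1-\psi(a_{i,\sigma})$, where $a_{i,\sigma}$ is the corresponding diagonal entry of $A$ and
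$$\psi(a)=a/2\ \text{ for }a\le1,\qquad\psi(a)=1-\frac1{2a}\ \text{ for }a\ge1.$$
In particular, $0\le\psi(a)\le\min\{1,a/2\}$.

For the learner's output $A$, put $z_i=\psi(a_{i,1})-\psi(a_{i,-1})\in[-1,1]$ and $U_\omega=\frac1n\sum_i\omega_iz_i$. Then
$$1-F(A)\le\frac k{4n}+\frac\alpha2U_\omega.$$
Placing weight $k/n$ on each coordinate $(i,\omega_i)$ shows that $1-F^*\ge(1+\alpha)k/(4n)$. The excess is therefore at least $\alpha/8-\alpha U_\omega/2$, and success forces $U_\omega\ge1/8$. Consequently, for every $\omega$,
$$\mathbb EU_\omega\ge(1-\delta)/8-\delta\ge1/16.$$

Suppose that the learner uses $T$ tasks. Two distributions $\mathcal D_\omega$ that differ in one sign have Kullback–Leibler divergence $\frac\alpha n\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2/n$. By Pinsker's inequality, their $T$-fold products are within total variation distance $\sqrt{3\alpha^2T/(2n)}$. For uniform $\omega$, this quantity bounds each $\mathbb E[\omega_iz_i]$, and hence $\mathbb EU_\omega$. It follows that
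$$T\ge\frac n{384\,\alpha^2}.$$

For the confidence term, the sign of $U_\omega$ distinguishes $\mathcal D_\omega$ from $\mathcal D_{-\omega}$ with both error probabilities at most $\delta$. The divergence between the two samples is at most $3\alpha^2T$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus
$$T\ge\frac{\log(1/(4\delta))}{3\alpha^2}\ge\frac{\log(1/\delta)}{6\alpha^2}.$$
Averaging the two lower bounds on $T$ completes the proof. ∎

## 4. Discussion

The dimension of a learned representation can be far smaller than the number of tasks used to learn it. An unbiased sketch that preserves the trace incurs no first-order error on average, so the dimension is governed by how much curvature of the loss the predictors can reach. This accounts for the gap between the hinge and logistic losses. It also explains the exponent $2/5$ for the hinge loss when $\varepsilon<\lambda^2$: in a widely spread representation, few tasks have predictors long enough to reach the kink.

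Theorem 6 makes no assumption about how its input was obtained. The sketching and selection steps can therefore follow any learner for this problem. This includes online Frank-Wolfe, whose rounds are cheaper than ours but which needs more tasks.

Some questions remain open. Our lower bound on the number of tasks uses the hinge loss, and smooth losses may admit faster rates. The hard tasks of Theorem 8 are also large. Their analysis uses only four moments of $\xi$, so a 4-wise independent family reduces them to $O(n^2)$ examples, but we do not know the optimal dimension when every task is much smaller than that.
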